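# Image Space Analysis of Partial Lagrange Duality for Homogeneous Vector Problems with Concave Fronts: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many constraints of a nonconvex vector optimization problem can be dualized by a matrix multiplier without a duality gap. We consider positively homogeneous, image regular problems with $\ell$ objectives and $m$ equality constraints. Their Pareto fronts are assumed to be concave and Lipschitz in the right-hand side, with local multipliers at all nonzero right-hand sides. For $m$ large in terms of $\ell$, we prove that at least $m^{1/2+1/(64\ell)}$ suitably chosen linear combinations of the constraints can be dualized, with one multiplier serving the whole front. For $\ell\ge13$ and large $m$, we construct such problems in which dualizing any $m^{1/2+5/(\ell-2)}$ combinations makes the dual function identically $-\infty$. Hence $1/2$ is the best exponent valid for every number of objectives. Both results follow from bounds on bilinear minorants of separately sublinear functions. Analogous bounds hold for the projective subspaces contained in the convex-concave sets of Khovanskii and Novikov.

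**Keywords** Image space analysis · Vector optimization · Matrix multiplier · Zero duality gap · Linear selection · Convex-concave set

**Mathematics Subject Classification** 49N15 · 90C29 · 90C46 · 52A23

## 1 Introduction

The image space analysis (ISA) derives Lagrange duality from the separation of two sets in the image space (IS) [1–3]. Zhu [4] developed this approach for nonconvex vector problems. He identified saddle points with regular separations and obtained exact penalties from an image regularity condition. The basic separation function in that theory is $w(u,v;\Lambda)=u+\Lambda v$, where $\Lambda$ is a matrix. The equivalences in [4] do not say which nonconvex problems can be separated by it. Calmness [5] and multipliers given by processes [6] lead to nonlinear or set-valued Lagrangians instead.

For one objective, linear separation has a local test. If a continuous perturbation function has a local affine support everywhere, then it is convex and a global multiplier exists. For several objectives and concave Pareto fronts, the same test gives, in the homogeneous case, a function $s(v,\theta)$ that is sublinear in the perturbation $v$ and sublinear in the weight $\theta$. A matrix multiplier is then a bilinear minorant of $s$. What is needed is therefore a Hahn–Banach theorem in two variables.

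Such functions are the support functions of Ioffe's fans [7], and bilinear minorants correspond to linear selections. Linear selections of subadditive maps on the whole space were studied by Protasov [8]. The question also arises in projective geometry. While working on a conjecture of Arnold [9], Khovanskii and Novikov [10] conjectured that every $L$-convex-concave set contains a projective subspace complementary to $L$. They proved this in $\mathbb{R}P^3$ [11] and disproved an affine analogue [12]. We know of no earlier general lower bound, growing with the ambient dimension, when $\dim L\ge1$ is fixed.

The purpose of this paper is to find how much of the Hahn–Banach theorem survives. Let $v\in\mathbb{R}^m$, let $\theta$ range over a convex cone in $\mathbb{R}^\ell$, and let $m$ be large in terms of $\ell$. We prove the following.

- A bilinear minorant always exists after restricting $v$ to a suitable subspace of dimension at least $m^{1/2+1/(64\ell)}$ (Theorem 3.1).
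- For $\ell\ge12$, there are functions with no bilinear minorant on any subspace of dimension at least $m^{1/2+5/(\ell-1)}$ (Theorem 3.2).

Thus the exponent is $1/2$ plus a term of exact order $1/\ell$. Restricting $v$ to a subspace amounts to dualizing part of the constraints and keeping the rest in the ground set, which gives the results stated in the abstract.

Three ideas are borrowed. Sampling contact points of an ellipsoid to find subspaces of dimension about $\sqrt m$ is familiar from the local theory of normed spaces; compare Figiel and Johnson [13]. Lemma 3.2 adapts the random saturation and decoupling argument of Szarek and Tomczak-Jaegermann [14]. The function $p$ in the proof of Theorem 3.2 is built from a Lovász extension [15].

Section 2 introduces partial duality and bisublinear separation. Section 3 proves the two bounds. Section 4 applies them to the zero duality gap property, and Section 5 to convex-concave sets. Section 6 concludes.

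## 2 Preliminaries and Bisublinear Separation in the ISA

Let $C=\mathbb{R}^\ell_+$ and $e=(1,\dots,1)^T$, and let $|\cdot|$ be the Euclidean norm. For a set $D$, we write $y\le_D y'$ iff $y'-y\in D$. Consider

$$\text{(VOP)}\qquad \min f(x),\quad\text{s.t. } x\in X,\ g(x)=0,$$

where $f:X\to\mathbb{R}^\ell$ and $g:X\to\mathbb{R}^m$. A feasible $\bar x$ is a strong vector minimum point (*vmp*) iff no feasible $x$ satisfies $f(x)\le_{C\setminus\{0\}}f(\bar x)$. Equivalently, the sets

$$\mathcal K:=\{(f(\bar x)-f(x),g(x)):x\in X\},\qquad \mathcal H:=(C\setminus\{0\})\times\{0\}$$

are disjoint. For $\Lambda\in\mathbb{R}^{\ell\times m}$ and a subspace $S\subset\mathbb{R}^m$, put

$$\mathcal L(x,\Lambda):=f(x)-\Lambda g(x),\qquad X_S:=\{x\in X:g(x)\in S\},\qquad q_S(\Lambda):=\inf_{x\in X_S}\mathcal L(x,\Lambda).$$

As in [4], the infimum is the set of nondominated limit points, and the point $-\infty=(-\infty,\dots,-\infty)$ is allowed. The partial dual problem is to maximize $q_S$. It keeps $m-\dim S$ linear combinations of the constraints and dualizes the remaining $\dim S$.

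**Definition 2.1** A subspace $S$ is *dualizable* at a feasible point $\bar x$, with multiplier $\Lambda$, iff $\mathcal L(x,\Lambda)\not\le_{C\setminus\{0\}}f(\bar x)$ for all $x\in X_S$.

Write $g=0$ as two systems of inequalities and take $X_S$ as the ground set. By [4, Theorem 3.3], Definition 2.1 then says that $(\bar x,\Lambda)$ is a saddle point, and it implies the zero duality gap property.

**Definition 2.2** Let $\Theta\ne\{0\}$ be a convex cone in $\mathbb{R}^\ell$ containing $0$. A function $s:\mathbb{R}^m\times\Theta\to\mathbb{R}$ is *bisublinear* iff it is sublinear in each variable. It has a *bilinear minorant on* $S$ iff some $\Lambda$ satisfies $\langle\theta,\Lambda v\rangle\le s(v,\theta)$ on $S\times\Theta$.

Each $s(\cdot,\theta)$ is the support function of a nonempty compact convex set $M(\theta)\subset\mathbb{R}^m$, and

$$M(t\theta)=tM(\theta)\quad(t\ge0),\qquad M(\theta+\theta')\subset M(\theta)+M(\theta').\tag{1}$$

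**Definition 2.3** The sets $\mathcal K$ and $\mathcal H$ admit a *bisublinear separation* iff there is a bisublinear $s$, with $\Theta\setminus\{0\}\subset\operatorname{int}C$, such that

$$\forall(u,v)\in\mathcal K\quad\exists\,\theta\in\Theta\setminus\{0\}:\qquad\langle\theta,u\rangle+s(v,\theta)\le0.\tag{2}$$

Next, we describe problems for which (2) follows from a local test. Let

$$U(b):=\operatorname{cl}\big(\{f(x):x\in X,\ g(x)=b\}+C\big),\qquad G(b):=\mathbb{R}^\ell\setminus U(b).$$

The boundary of $U(b)$ is the front at the right-hand side $b$.

**Assumption $\mathcal A$**

(i) $X$ is a cone containing $0$, and $f,g$ are positively homogeneous of degree one.

(ii) $U(0)\cap(-C)=\{0\}$, and there is $\rho>0$ with $U(b)+\rho|b-b'|e\subset U(b')$ for all $b,b'$.

(iii) The fronts are concave, that is, every $G(b)$ is convex.

**Assumption $\mathcal B$** For every $b\ne0$ and $y\in\operatorname{bd}U(b)$, there is a matrix $\Lambda$ such that $f(x)-\Lambda(g(x)-b)\not\le_{\operatorname{int}C}y$ for all $x\in X$ with $g(x)$ sufficiently close to $b$.

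**Remark 2.1** Under Assumption $\mathcal A$, take $\bar x=0$. The set $\{(-y,b):y\in U(b)\}$ is a closed cone that contains $\mathcal K-\operatorname{cl}\mathcal H$ and misses $\mathcal H$. Hence the image regularity condition $\mathcal H\cap\operatorname{cl}\operatorname{cone}(\mathcal K-\operatorname{cl}\mathcal H)=\emptyset$ holds. Also, $f(x)+\rho|g(x)|e\in U(0)$ for all $x\in X$, so a nonlinear penalty handles all $m$ constraints.

**Lemma 2.1** *Let $m\ge2$ and let Assumptions $\mathcal A$ and $\mathcal B$ hold. Let $\Theta:=\{\theta:\langle\theta,y\rangle\le0\ \forall y\in G(0)\}$. Then $s(b,\theta):=\sup_{y\in G(b)}\langle\theta,y\rangle$ gives a bisublinear separation at $\bar x=0$.*

*Proof* The set $G(0)$ is an open convex cone that contains $-C\setminus\{0\}$ but not $0$. Thus $\Theta\ne\{0\}$. Every nonzero $\theta\in\Theta$ is negative on $G(0)$, and so lies in $\operatorname{int}C$.

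Assumption $\mathcal A$(ii) gives $G(b')-\rho|b-b'|e\subset G(b)$. Hence $s(b,\cdot)$ is finite exactly on $\Theta$, and $s(\cdot,\theta)$ is Lipschitz. Clearly, $s$ is sublinear in $\theta$ and positively homogeneous in $b$.

Let $\theta\in\operatorname{ri}\Theta$ and $b\ne0$. The supremum over $\operatorname{cl}G(b)$ is attained at some $y\in\operatorname{bd}U(b)$ [16, Theorem 23.4 and Corollary 23.5.3]. By Assumption $\mathcal B$, we have $y+\Lambda(b'-b)\in\operatorname{cl}G(b')$ for $b'$ near $b$. Therefore $s(\cdot,\theta)$ has a local affine support at $b$.

A continuous function on a segment with a local affine support at each point is convex. Indeed, after subtracting a chord, the leftmost point of a positive maximum could have no such support. So $s(\cdot,\theta)$ is convex on segments missing $0$, and by continuity on $\mathbb{R}^m$. Convexity for the remaining $\theta\in\Theta$ follows by taking limits along segments [16, Theorem 7.5].

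Finally, $f(x)$ lies outside the open convex set $G(g(x))$. Separating the two gives (2). ∎

For $\ell=1$, Lemma 2.1 and the Hahn–Banach theorem show that all of $\mathbb{R}^m$ is dualizable.

## 3 Bilinear Minorants on Subspaces

We first choose coordinates that suit all the sets $M(\theta)$ at once.

**Lemma 3.1** *Let $\Theta$ be closed with nonempty interior. Let $s$ be continuous and bisublinear, and suppose that, for some $\varepsilon,R>0$,*

$$\varepsilon|v||\theta|\le s(v,\theta)+s(-v,\theta)\le R|v||\theta|.\tag{3}$$

*After an invertible linear change of $v$ and the subtraction of a bilinear form from $s$, there exist a Euclidean norm $\|\cdot\|$ on $\mathbb{R}^\ell$ with closed unit ball $B$, a set $\Omega\subset\Theta$, a point $c$, and a finitely supported symmetric random unit vector $\xi\in\mathbb{R}^m$ such that:*

(a) *$c+B\subset\Omega\subset2\ell B$, and $|z|\le2\ell$ for all $z\in M(\theta)$ with $\theta\in\Omega$.*

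(b) *$\mathbb E\langle z,\xi\rangle^2\le2|z|^2/m$ for all $z$.*

(c) *For each $\theta\in\Theta\setminus\{0\}$, with probability at least $\gamma:=\frac12(4\ell+1)^{-\ell}$ there exist $\tau$ and $\zeta$ with*

$$0<\tau\le2\ell/\|\theta\|,\qquad\zeta\in M(\tau\theta),\qquad|\zeta|\le4\ell,\qquad\langle\zeta,\xi\rangle\ge1/4.\tag{4}$$

*Proof* Put $D(\theta):=M(\theta)-M(\theta)$. Its support function is the middle term of (3). For a positive definite $m\times m$ matrix $Q$, set

$$|z|_Q:=(z^TQ^{-1}z)^{1/2},\qquad\omega_Q(\theta):=\max_{z\in D(\theta)}|z|_Q,\qquad\Omega_Q:=\{\theta\in\Theta:\omega_Q(\theta)\le1\}.$$

The function $\omega_Q(\theta)$ is continuous in $(Q,\theta)$, sublinear in $\theta$, and positive for $\theta\ne0$. Thus $\Omega_Q$ is a convex body containing $0$.

Let $\nu:=(4\ell+1)^\ell$. Call a tuple $(\theta^i,z^i)_{i\le\nu}$ *admissible for* $Q$ iff $\theta^i\in\Theta$, $z^i\in D(\theta^i)$, $\omega_Q(\theta^i)=|z^i|_Q=1$, and

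$$\forall\theta\in\Theta\setminus\{0\}\quad\exists\, i\le\nu,\ \tau>0:\qquad\theta^i-\tau\theta\in\tfrac12\Omega_Q.\tag{5}$$

Admissible tuples exist. By John's theorem [17], there are a Euclidean norm and a point $c$ with $c+B\subset\Omega_Q\subset c+\ell B$. A maximal $\frac12$-separated subset of $\{\omega_Q=1\}$ has at most $\nu$ points. List them, with repetitions, as the $\theta^i$. The ray $c/2+\tau\theta$ stays in $\Theta$ and reaches $\{\omega_Q=1\}$ at some $\tau>0$. Some $\theta^i$ is within distance $\frac12$ of that point, so $\theta^i-\tau\theta\in(c+B)/2\subset\frac12\Omega_Q$.

Admissibility is preserved when $Q$ and the tuple converge, provided that the limit of $Q$ is positive definite. In (5), pass to a subsequence with fixed $i$ and convergent $\tau$. The limit of $\tau$ is nonzero because $\omega_Q(\theta^i)=1$.

Let $\lambda:=\varepsilon^2/(4R^2)\le1/4$. On the compact convex set of symmetric matrices with $\operatorname{tr}Q=1$ and $Q\succeq(\lambda/m)I$, define

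$$\Phi(Q):=\operatorname{conv}\Big\{(1-\lambda)\frac{\sum_iz^i(z^i)^T}{\sum_i|z^i|^2}+\frac\lambda mI:\ (\theta^i,z^i)_i\text{ is admissible for }Q\Big\}.$$

The admissible tuples are uniformly bounded on this set. Hence $\Phi$ has nonempty compact convex values and a closed graph. By Kakutani's theorem [18], it has a fixed point $Q$.

Choose one of the finitely many tuples representing $Q$, with probability proportional to its convex weight divided by $\sum_i|z^i|^2$. Then choose $i$ uniformly and put $z:=z^i$. For some $\kappa>0$, we get

$$Q=\kappa\,\mathbb Ezz^T+(\lambda/m)I.$$

Taking traces, before and after multiplying by $Q^{-1}$, gives

$$\kappa\,\mathbb E|z|^2=1-\lambda,\qquad m=\kappa+(\lambda/m)\operatorname{tr}Q^{-1}.\tag{6}$$

Let $\mu$ be the least eigenvalue of $Q$. By (3), $1=\omega_Q(\theta^i)\ge\varepsilon|\theta^i|/\sqrt\mu$, so $|z^i|\le R|\theta^i|\le R\sqrt\mu/\varepsilon$. Since $\kappa\le m$, the first identity in (6) yields $\mu\ge4\lambda(1-\lambda)/m\ge2\lambda/m$. The second then yields $\kappa\ge m/2$. Thus $\mathbb Ezz^T\preceq(2/m)Q$.

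Replace $s(v,\theta)$ by $s(Q^{-1/2}v,\theta)$, and let $\xi:=\pm Q^{-1/2}z$ with an independent uniform sign. Then (b) holds, and $\omega_Q(\theta)$ is now the Euclidean diameter of $M(\theta)$. Let $\Omega:=\Omega_Q$, with $B$ and $c$ from John's theorem. The $\|\cdot\|$-diameter of $\Omega$ is at most $2\ell$, so $\Omega\subset2\ell B$.

Choose $y_1,\dots,y_\ell\in\Omega$ maximizing $|\det(y_1,\dots,y_\ell)|$. Every $\theta\in\Omega$ equals $\sum t_jy_j$ with $|t_j|\le1$. Subtract a bilinear form so that $0\in M(y_j)$ for all $j$. This leaves $D$ unchanged and puts each $M(y_j)$ in the unit ball. By (1), the nonempty set $M(\sum t_j^+y_j)$ lies in both $\sum t_j^+M(y_j)$ and $M(\theta)+\sum t_j^-M(y_j)$. Hence $M(\theta)$ has a point of norm at most $\ell$. Its diameter is at most $1$, which proves (a).

For (c), fix $\theta$. With probability at least $1/\nu$, the chosen index satisfies $\theta^i=\tau\theta+\theta'$ with $\tau>0$ and $\theta'\in\frac12\Omega$. In the direction $\xi$, the width of $M(\theta^i)$ is $1$ and that of $M(\theta')$ is at most $\frac12$. So at least one of the two signs of $\xi$ gives $s(\xi,\theta^i)-s(\xi,\theta')\ge\frac14$. By (1), a maximizer of $\langle\cdot,\xi\rangle$ on $M(\theta^i)$ has the form $\zeta+z'$ with $\zeta\in M(\tau\theta)$ and $z'\in M(\theta')$. Now (4) follows from (a) and $\tau\|\theta\|=\|\theta^i-\theta'\|\le2\ell$. ∎

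**Theorem 3.1** (Existence of bilinear minorants) *For every $\ell$ there is $m_0(\ell)$ with the following property. If $m\ge m_0(\ell)$ and $\Theta\subset\mathbb{R}^\ell$ is a convex cone, then every bisublinear function on $\mathbb{R}^m\times\Theta$ has a bilinear minorant on a subspace of dimension at least $m^{1/2+1/(64\ell)}$.*

*Proof* **Step 1: Reduction.** Passing to the span of $\Theta$ only improves the exponent, so assume $\operatorname{int}\Theta\ne\emptyset$. Exhaust $\operatorname{int}\Theta$ by increasing closed convex cones $\Theta_j\subset\operatorname{int}\Theta\cup\{0\}$ with nonempty interior. On $\mathbb{R}^m\times\Theta_j$, the function $s+|v||\theta|/j$ is continuous [16, Theorem 10.7] and satisfies (3).

Suppose these functions have minorants $\Lambda_j$ on subspaces $S_j$ of the required dimension. Set $\Lambda_j=0$ on $S_j^\perp$. Testing with $\pm v$ and a basis contained in $\Theta_1$ shows that the $\Lambda_j$ are bounded. A limit $(S,\Lambda)$ of a subsequence gives a minorant on $S\times\operatorname{int}\Theta$. It is a minorant on $S\times\Theta$, because $s(v,\theta)\ge s(v,\theta+t\theta')-ts(v,\theta')$ for $\theta'\in\operatorname{int}\Theta$ and $t>0$.

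We may therefore assume (a)–(c) of Lemma 3.1, and it suffices to find a large subspace on which $s\ge0$. All asymptotic estimates below are for $m\to\infty$ and depend only on $\ell$. Put

$$\delta:=\frac1{60\ell},\quad\eta:=m^{-5\delta},\quad n:=\lceil m^{3\delta}\rceil,\quad k:=\lceil\log^2m\rceil,\quad N:=\lfloor m^{1/2+\delta}/k\rfloor.$$

**Step 2: Nets and witnesses.** For $0<t\le1/(2\ell)$, let $\mathcal N(t)$ be a maximal $t$-separated subset of $\Theta\cap3B$. It has at most $(7/t)^\ell$ points. For $\theta\in\Theta\cap2B$, a net point $\theta^*$ within distance $t$ of $\theta+tc$ satisfies $\theta^*-\theta\in t\Omega$. Let

$$\mathcal N_0:=\{\theta\in\mathcal N(\eta):\|\theta\|\ge\tfrac12\},\qquad\mathcal N_1:=\{\theta\in\mathcal N(m^{-2}):\tfrac34\le\|\theta\|\le2\}.$$

Then $|\mathcal N_0|=O(m^{1/12})$ and $|\mathcal N_1|=O(m^{2\ell})$. Each $\theta\in\Theta$ with $\|\theta\|=1$ has some $\theta_1\in\mathcal N_1$ with $\theta_1-\theta\in m^{-2}\Omega$. For each $\theta_1\in\mathcal N_1$, fix a *parent* $\theta_0\in\mathcal N_0$ with $\theta_0-\theta_1\in\eta\Omega$.

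Call a value $y$ of $\xi$ *good for* $\theta_0\in\mathcal N_0$ iff (4) can be satisfied with $\xi=y$ and $\theta=\theta_0$. In this case, fix such a $\tau\le4\ell$ and such a *witness* $\zeta(y,\theta_0)$. Otherwise, set $\zeta(y,\theta_0):=0$. If $y$ is good for the parent $\theta_0$ of $\theta_1$, then by (1) and (a) we can fix $\Delta(y,\theta_1)$ with

$$\zeta(y,\theta_0)-\Delta(y,\theta_1)\in M(\tau\theta_1),\qquad|\Delta(y,\theta_1)|\le8\ell^2\eta.\tag{7}$$

Each matrix $\mathbb E\,\zeta(\xi,\theta_0)\zeta(\xi,\theta_0)^T$ has trace at most $16\ell^2$. Let $W$ be the span of all eigenvectors of these matrices with eigenvalue greater than $m^{-3/4}$. Let $P$ be the orthogonal projector onto $W^\perp$. Then

$$\dim W=O(m^{5/6}),\qquad\mathbb E\langle Pz,\zeta(\pm\xi,\theta_0)\rangle^2\le m^{-3/4}|z|^2\quad\forall z.\tag{8}$$

**Step 3: Sampling.** Take $kN\le m^{1/2+\delta}$ independent copies $\xi_j$ of $\xi$, divided into $N$ blocks of size $k$. Call an index $j$ *regular* iff, for all $j'\ne j$, all $\theta_0\in\mathcal N_0$ and all choices of signs,

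$$\begin{aligned}
|\xi_j-P\xi_j|&\le1/(32\ell),\\
|\langle P\zeta(\pm\xi_j,\theta_0),\xi_{j'}\rangle|&\le m^{-1/8},\\
|\langle P\zeta(\pm\xi_j,\theta_0),P\zeta(\pm\xi_{j'},\theta_0)\rangle|&\le1/n.
\end{aligned}\tag{9}$$

Apply Markov's inequality to the squares, using (b), (8) and a union bound. The three conditions fail with probabilities $O(m^{-1/6})$, $O(m^{-1/6+\delta})$ and $O(m^{-1/6+7\delta})$. Each is $O(m^{-1/20})$.

*Retain* a block iff all its indices are regular and, for every $\theta_0\in\mathcal N_0$ and every sign $\sigma$, it contains some $j$ with $\sigma\xi_j$ good for $\theta_0$. A block is not retained with probability at most $O(km^{-1/20})+2|\mathcal N_0|(1-\gamma)^k=o(1)$. So, with probability $1-o(1)$, at least $N/2$ blocks are retained.

We need two further properties. For independent $Y_j\in[0,a]$, the inequality $\exp x\le1+2x$ on $[0,1]$ gives

$$\mathbb P\Big(\sum Y_j>t\Big)\le\exp\Big(\big(2\,\mathbb E\textstyle\sum Y_j-t\big)/a\Big).\tag{10}$$

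First, fix $\theta_0$, a set $J$ of $n$ indices, and signs $\sigma_j$. Put $Z:=\sum_{j\in J}P\zeta(\sigma_j\xi_j,\theta_0)$. We require

$$|Z|^2\le17\ell^2n\quad\Longrightarrow\quad\sum_{j\notin J}\min\{|\langle Z,\xi_j\rangle|,\,nm^{-1/8}\}\le\frac n{32}.\tag{11}$$

Condition on $(\xi_j)_{j\in J}$. If the premise holds, then by (b) the sum has mean $O(m^\delta\sqrt n)=o(n)$. By (10), the implication fails with probability at most $\exp(-m^{1/8}/64)$. There are $\exp(O(n\log m))$ choices of $\theta_0$, $J$ and signs, and $n=O(m^{1/20})$. Hence (11) holds for all of them with probability $1-o(1)$.

Second, for every $\Delta=\Delta(\pm\xi_j,\theta_1)$ that is defined, we require

$$\sum_{j'}|\langle P\Delta,\xi_{j'}\rangle|\le5m^\delta|\Delta|.\tag{12}$$

Every term is at most $|\Delta|$. Given $\xi_j$, the sum over $j'\ne j$ has mean at most $\sqrt2\,m^\delta|\Delta|$. By (10), it exceeds $4m^\delta|\Delta|$ with probability at most $\exp(-m^\delta)$. There are polynomially many $\Delta$, so (12) also holds for all of them with probability $1-o(1)$.

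Fix a realization that has all these properties.

**Step 4: Positivity.** For each retained block $t$, let $V_t$ be the sum of the vectors $P\xi_j$ in that block. Let $v=\sum_t\alpha_tV_t$ with $\max_t|\alpha_t|=1$, and let $\theta\in\Theta$ with $\|\theta\|=1$. We claim that $s(v,\theta)>0$.

Take $\theta_1$ and its parent $\theta_0$ as in Step 2. Let $T$ consist of $n$ retained blocks with the largest $|\alpha_t|$, and put $a:=\sum_{t\in T}|\alpha_t|\ge1$. For $t\in T$, choose a sign $\sigma_t$ with $\alpha_t=\sigma_t|\alpha_t|$, and an index $j(t)$ in block $t$ such that $\sigma_t\xi_{j(t)}$ is good for $\theta_0$. Let $\tau_t,\zeta_t,\Delta_t$ be the associated data, and put $Z:=\sum_{t\in T}P\zeta_t$.

Expand $\sum_{t\in T}\langle\zeta_t,v\rangle$ over the samples, and split it into three parts.

- The terms pairing $\zeta_t$ with $\xi_{j(t)}$ contribute at least $a/8$, by (4) and the first line of (9).
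- The other terms from blocks in $T$ contribute at most $n^2km^{-1/8}=o(1)$ in absolute value, since $n^2=O(m^{1/10})$.
- The blocks outside $T$ have $|\alpha_t|\le a/n$. By (9), $|Z|^2\le16\ell^2n+n$, and the truncation in (11) is inactive. So these blocks contribute at most $a/32$ in absolute value.

Consequently, $\sum_{t\in T}\langle\zeta_t,v\rangle\ge3/32-o(1)$. By (7) and (12),

$$\sum_{t\in T}|\langle\Delta_t,v\rangle|=O(nm^\delta\eta)=o(1).$$

With $\tau:=\sum_{t\in T}\tau_t\in(0,4\ell n]$, (7) now gives $\tau s(v,\theta_1)\ge3/32-o(1)$. Finally, $|v|\le m$ and (a) give $s(v,\theta_1-\theta)\le2\ell/m$. Therefore

$$\tau s(v,\theta)\ge\tau s(v,\theta_1)-\tau s(v,\theta_1-\theta)\ge3/32-o(1)>0.$$

This proves the claim. In particular $v\ne0$, so the $V_t$ are linearly independent. Their span has dimension at least $N/2\ge m^{1/2+1/(64\ell)}$, and $s\ge0$ on it. ∎

We turn to the upper bound. The next lemma gives linear functionals such that every large subspace contains a vector on which one of them dominates.

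**Lemma 3.2** *Let $m$ be sufficiently large, let $J:=24m^2$, and let $d$ be an integer with $8\sqrt m\le d\le m$. There are $a_1,\dots,a_J\in\{-1,1\}^m$ such that every $d$-dimensional subspace contains a vector $v$ with $|v|\le\sqrt m$ and, for some $i$,*

$$\langle a_i,v\rangle\ge d/3,\qquad|\langle a_j,v\rangle|\le4\sqrt{m\log m}\quad\forall j\ne i.\tag{13}$$

*Proof* Choose the $a_j$ independently and uniformly, and fix an orthogonal projector $P$ of rank $d$. Call $i$ *short* iff $\langle Pa_i,a_i\rangle<d/2$. Call $i$ *paired* iff $|\langle Pa_i,a_j\rangle|>3\sqrt{m\log m}$ for some partner $j\ne i$.

The variable $\langle Pa_i,a_i\rangle$ has mean $d$ and variance at most $2d$. So $i$ is short with probability at most $8/d\le m^{-1/2}$. The probability that at least $J/2$ indices are short is at most $2^Jm^{-6m^2}$.

Suppose at least $J/2$ indices are paired, and join each of them to one partner. Every subgraph has at most as many edges as vertices, so the graph is 3-colourable. Hence there is a set $I$ of $J/6$ indices, each with a partner outside $I$. For fixed $I$, condition on $(a_j)_{j\notin I}$. The events that the indices $i\in I$ have such a partner are then independent. By Hoeffding's inequality, each has probability at most $2Jm^{-9/2}\le m^{-2}$. So at least $J/2$ indices are paired with probability at most $2^Jm^{-8m^2}$.

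Partition $[-1,1]^{m\times m}$ into at most $m^{3m^2}$ cubes of side $m^{-2}$. Select a projector of rank $d$ from every cube that contains one. For large $m$, the union bound gives a choice of the $a_j$ for which every selected projector has an index $i$ that is neither short nor paired. Passing to another projector $P$ in the same cube changes each $\langle Pa_i,a_j\rangle$ by at most $1$. Thus $v:=Pa_i$ satisfies (13). ∎

**Theorem 3.2** (Upper bound) *Let $r\ge12$, let $m$ be sufficiently large in terms of $r$, and put $d_*:=m^{1/2+5/(r-1)}$. There is a bisublinear $s:\mathbb{R}^m\times\mathbb{R}^r\to\mathbb{R}$ such that:*

(i) *$s(-v,-\theta)=s(v,\theta)$, $s$ is $C^\infty$ where $v\ne0$ and $\theta\ne0$, and $s-\varepsilon|v||\theta|$ is bisublinear for some $\varepsilon>0$.*

(ii) *Every subspace of dimension at least $d_*/2$ contains a vector $v$ with $s(v,\theta)<0$ for some $\theta$.*

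*In particular, $s$ has no bilinear minorant on any subspace of dimension at least $d_*$.*

*Proof* Apply Lemma 3.2 with $d:=\lceil d_*/2\rceil$, and let $h:=\frac12J^{-1/(r-1)}$. By comparing volumes, the ball of radius $\frac12$ in $\mathbb{R}^{r-1}$ contains $J$ points $w_j$ with mutual distances at least $h$. Put

$$\theta_j:=\big(w_j,\sqrt{1-|w_j|^2}\big),\qquad\theta_{-j}:=-\theta_j,\qquad a_{-j}:=-a_j.$$

From now on, $j$ ranges over $\pm1,\dots,\pm J$. The unit vectors $\theta_j$ are $h$-separated.

Let $\varphi_j(\theta):=|\theta|-\langle\theta_j,\theta\rangle\ge0$ and $\mu(v):=\max_j\langle a_j,v\rangle$. Define $p(v,\theta)$ as the area of the union of the rectangles $[0,\langle a_j,v\rangle_+]\times[0,\varphi_j(\theta)]$. Slicing in the two directions, with $\max\emptyset=0$, gives

$$\begin{aligned}
p(v,\theta)&=\int_0^\infty\max\{\langle a_j,v\rangle_+:\varphi_j(\theta)>t\}\,dt\\
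&=\mu(v)|\theta|+\int_0^{\mu(v)}\max\{-\langle\theta_j,\theta\rangle:\langle a_j,v\rangle>t\}\,dt.
\end{aligned}$$

Thus $p$ is sublinear in $v$, and $p-\mu(v)|\theta|$ is sublinear in $\theta$.

Let $\eta:=h^2/8$ and $\psi(t):=(t-1+\eta)_+^2/(8\eta)$. Let $\beta_j$ be the positively homogeneous function equal to $\psi(\langle\theta_j,\theta\rangle)$ on the unit sphere. On the sphere, $\beta_j$ is nonzero only where $|\theta-\theta_j|<h/2$, and these caps are disjoint. Define

$$s_0(v,\theta):=p(v,\theta)-\sum_j\langle a_j,v\rangle\beta_j(\theta).$$

This function is sublinear in $v$. Replacing $j$ by $-j$ shows that $s_0(-v,-\theta)=s_0(v,\theta)$.

Recall that a positively homogeneous function is convex if its restriction $F$ to each great circle is $C^{1,1}$ and satisfies $F''+F\ge0$ almost everywhere. Along such a circle, $t:=\langle\theta_j,\theta\rangle$ satisfies $t''=-t$, and $(t')^2\le1-t^2\le2\eta$ on the $j$-th cap. Hence

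$$|\beta_j''+\beta_j|=|\psi''(t)(t')^2-t\psi'(t)+\psi(t)|\le\tfrac12+\tfrac14+\tfrac18<1.$$

Since the caps are disjoint and $|\langle a_j,v\rangle|\le\mu(v)$, the function $\mu(v)|\theta|-\sum_j\langle a_j,v\rangle\beta_j(\theta)$ is convex in $\theta$. So $s_0$ is bisublinear.

Let $v$ and $i$ satisfy (13), and take $\theta=\theta_i$. The rectangles with indices $i$ and $-i$ have zero area, and all others lie in $[0,4\sqrt{m\log m}]\times[0,2]$. Since $\beta_i(\theta_i)=h^2/64$, we get

$$s_0(v,\theta_i)\le8\sqrt{m\log m}-\frac{dh^2}{192}\le-1$$

for large $m$, because $dh^2$ has order $m^{1/2+1/(r-1)}$.

Finally, average $s_0(O_1v,O_2\theta)$ against a smooth probability density concentrated near the identity of $SO(m)\times SO(r)$, and add $\varepsilon|v||\theta|$. The resulting function $s$ satisfies (i). We can arrange $|s-s_0|\le|v||\theta|/(2\sqrt m)$, which gives (ii).

If $\Lambda$ were a minorant on $S$ with $\dim S\ge d_*$, then $s\ge0$ on $S\cap\ker\Lambda$. This subspace has dimension at least $d_*-r\ge d_*/2$, contrary to (ii). ∎

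## 4 Partial Lagrange Duality and Zero Duality Gap Property

The first assertion below needs neither homogeneity nor continuity of the data.

**Theorem 4.1** (Partial strong duality) *Let $m\ge\max\{2,m_0(\ell)\}$.*

(i) *If $\bar x$ is feasible and $\mathcal K,\mathcal H$ admit a bisublinear separation, then some subspace of dimension at least $m^{1/2+1/(64\ell)}$ is dualizable at $\bar x$.*

(ii) *If Assumptions $\mathcal A$ and $\mathcal B$ hold, then there are a subspace $S$ of dimension at least $m^{1/2+1/(64\ell)}$ and a matrix $\Lambda$ such that*

$$\operatorname{cl}\big(\mathcal L(X_S,\Lambda)+C\big)=U(0).$$

*Moreover, $S$ is dualizable at every strong vmp of* (VOP)*, with this same multiplier.*

*Proof* (i) Take $S$ and $\Lambda$ from Theorem 3.1. For $(u,v)\in\mathcal K$ with $v\in S$, (2) gives $\theta\in\operatorname{int}C$ with $\langle\theta,u+\Lambda v\rangle\le0$. Hence $u+\Lambda v\notin C\setminus\{0\}$, as required.

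(ii) Apply the same argument to the function of Lemma 2.1. For each $x\in X_S$, some nonzero $\theta\in\Theta$ satisfies $\langle\theta,\mathcal L(x,\Lambda)\rangle\ge0$. Since $\theta$ is negative on $G(0)$, we get $\mathcal L(x,\Lambda)\in U(0)$. The reverse inclusion holds because $X_S$ contains the feasible set.

If $\hat x$ is a strong *vmp*, then $f(\hat x)\in\operatorname{bd}U(0)\subset\operatorname{cl}G(0)$. Since $G(0)$ is an open convex cone containing $-C\setminus\{0\}$, it contains $f(\hat x)-(C\setminus\{0\})$. So no value $\mathcal L(x,\Lambda)$ with $x\in X_S$ dominates $f(\hat x)$. ∎

**Theorem 4.2** (Infinite duality gap) *Let $\ell\ge13$ and let $m$ be sufficiently large in terms of $\ell$. There is a problem satisfying Assumptions $\mathcal A$ and $\mathcal B$, with $X=\mathbb{R}^{\ell-1+m}$, Lipschitz $f$ and linear $g$, such that $q_S(\Lambda)=\{-\infty\}$ for every $\Lambda$ and every subspace $S$ of dimension at least $m^{1/2+5/(\ell-2)}$.*

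*Proof* Take $s$ from Theorem 3.2 with $r=\ell-1$. Let $A(v)\subset\mathbb{R}^r$ be the compact convex set with support function $s(v,\cdot)$. The map $A$ is positively homogeneous and Lipschitz in the Hausdorff distance. Let $W:\mathbb{R}^r\to e^\perp$ be a linear isometry and let $\kappa:=1/(2\ell)$. For $x=(z,v)$, set

$$f(z,v):=Wz-\kappa\operatorname{dist}(z,A(v))\,e,\qquad g(z,v):=v.$$

Every $Wz+te\in C$ satisfies $|z|\le\ell t$. Consequently,

$$U(b)=\{Wz+te:\ t\ge-\kappa\operatorname{dist}(z,A(b))\},\tag{14}$$

and $U(0)\cap(-C)=\{0\}$. The distance in (14) is convex in $z$ and Lipschitz in $b$. Thus Assumption $\mathcal A$ holds.

To check Assumption $\mathcal B$, we first show that for $b\ne0$ and $a\in A(b)$ there is a matrix $T$ with

$$a+T(b'-b)\in A(b')\quad\text{for all }b'\text{ near }b.\tag{15}$$

If $a$ is an interior point, take $T=0$. Otherwise, $a=\nabla_\theta s(b,\theta)$ for some unit vector $\theta$. Put $T:=D_v\nabla_\theta s(b,\theta)$. Euler's identity gives $Tb=a$ and $T^T\theta=\nabla_vs(b,\theta)$. Therefore

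$$F(b',\theta'):=s(b',\theta')-\langle\theta',Tb'\rangle$$

has zero value, zero gradient and zero mixed second derivatives at $(b,\theta)$. By Theorem 3.2(i), its Hessian is positive definite on $b^\perp\times\theta^\perp$. Together with homogeneity, this gives $F\ge0$ near $(b,\theta)$.

Furthermore, $F(b,\cdot)$ is nonnegative and is the sum of $\varepsilon|b||\cdot|$ and a sublinear function. It cannot vanish at a unit vector $\theta'\ne\theta$, since that would give $F(b,\theta+\theta')<0$. By compactness of the sphere, $F(b',\cdot)\ge0$ for $b'$ near $b$. This is (15).

A point of $\operatorname{bd}U(b)$ has the form $y=f(z,b)$. Apply (15) to the point $a\in A(b)$ nearest to $z$. Then

$$\operatorname{dist}(z+T(b'-b),A(b'))\le|z-a|.$$

By (14), $y+WT(b'-b)\notin\operatorname{int}U(b')$. So Assumption $\mathcal B$ holds with the matrix $WT$.

Finally, let $\dim S\ge d_*$ and let $\Lambda$ be arbitrary. Then $\dim(S\cap\ker\Lambda)\ge d_*-\ell\ge d_*/2$. By Theorem 3.2(ii), this intersection contains a vector $v$ with $0\notin A(v)$. The points $(0,tv)$ belong to $X_S$, and

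$$\mathcal L((0,tv),\Lambda)=-t\kappa\operatorname{dist}(0,A(v))\,e\to-\infty\quad\text{as }t\to+\infty.$$

Hence $q_S(\Lambda)=\{-\infty\}$. ∎

**Remark 4.1** By Remark 2.1, the problems in Theorem 4.2 are image regular and admit an exact nonlinear penalty. Nevertheless, the fraction of their constraints that a matrix multiplier can dualize tends to zero as $m\to\infty$.

## 5 Application to Convex-Concave Sets

Let $L$ be a projective subspace of a real projective space. Following [10], a closed set $\mathcal F$ is *$L$-convex-concave* iff:

- $\mathcal F\cap L=\emptyset$;
- its section by each subspace containing $L$ as a hyperplane is convex;
- the complement of its projection from each hyperplane of $L$ is open and convex.

Here a set is called convex iff it is convex in some affine chart. For $\dim L=r-1$ in $\mathbb{R}P^{m+r-1}$, the conjecture in [10] predicts a subspace of dimension $m-1$ inside $\mathcal F$. For fixed large $r$, the dimension that can be guaranteed is instead close to $\sqrt m$.

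**Corollary 5.1** *Let $r\ge2$, let $m$ be sufficiently large in terms of $r$, and let $L\subset\mathbb{R}P^{m+r-1}$ have dimension $r-1$.*

(i) *Every $L$-convex-concave set contains a projective subspace of dimension at least $m^{1/2+1/(64r)}-1$.*

(ii) *If $r\ge12$, some $L$-convex-concave set contains no projective subspace of dimension at least $m^{1/2+5/(r-1)}$.*

*Proof* Use coordinates $[v:z]$ with $v\in\mathbb{R}^m$, $z\in\mathbb{R}^r$ and $L=\{v=0\}$.

(i) For $v\ne0$, the set $A(v):=\{z:[v:z]\in\mathcal F\}$ is compact and convex. Put $A(0):=\{0\}$. For $\theta\ne0$, the complement of the image of $\mathcal F$ under $[v:z]\mapsto[v:\langle\theta,z\rangle]$ lifts to two disjoint open convex cones $O$ and $-O$, with $(0,1)\in O$.

Each line $\{v\}\times\mathbb{R}$ has its upper end in $O$ and its lower end in $-O$. By connectedness, $A(v)\ne\emptyset$, and $O$ is the strict epigraph of

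$$s(v,\theta):=\max_{z\in A(v)}\langle\theta,z\rangle$$

as a function of $v$. Thus $s$ is bisublinear. Theorem 3.1 gives $\Lambda v\in A(v)$ on a subspace $S$ of dimension at least $m^{1/2+1/(64r)}$. The projectivized graph of $\Lambda|_S$ lies in $\mathcal F$.

(ii) Take $s$ from Theorem 3.2, and let $A(v)$ have support function $s(v,\cdot)$. Since $A(-v)=-A(v)$, the set $\mathcal F:=\{[v:z]:v\ne0,\ z\in A(v)\}$ is well defined. It is closed, misses $L$, and has convex sections.

The complement of each projection is the projectivization of the open convex cone $\{(v,t):t>s(v,\theta)\}$. This cone misses the hyperplane $t=\langle z,v\rangle$ for any $z\in M(\theta)$. So $\mathcal F$ is $L$-convex-concave.

A projective subspace contained in $\mathcal F$ misses $L$. It is therefore the projectivized graph of a linear selection of $A$ over some subspace $S$. Such a selection is a bilinear minorant, so $\dim S<d_*$. ∎

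## 6 Conclusions

For homogeneous vector problems satisfying Assumptions $\mathcal A$ and $\mathcal B$, and for $m$ large in terms of $\ell$, local matrix multipliers yield a global one for $m^{1/2+1/(64\ell)}$ combinations of the $m$ constraints. For $\ell\ge13$, they need not do so for $m^{1/2+5/(\ell-2)}$ combinations. The limiting exponent $1/2$ and the order $1/\ell$ of the correction are therefore sharp, as they are for convex-concave sets.

The constants in the two corrections do not match, and we have not tried to optimize them. The exact exponent for a fixed $\ell\ge2$ is not determined here. Since Lemma 3.1 uses a fixed point theorem, the proof also gives no efficient method for finding the dualizable subspace.
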